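# Efficiency from Two Distributions: A Short Proof of Optimality for LLM Evaluation via Comparative Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2026) estimate the performance of a large language model (LLM) with the help of comparison signals whose conditional law is known. Their main theorem states that a cross-fitted one-step estimator is asymptotically normal and that no regular estimator has smaller asymptotic variance. We give a short proof of both claims under the original assumptions. Normality follows from one identity and one second-moment bound. For optimality, we reweight the true distribution linearly and apply the Cauchy–Schwarz inequality to the sine of a competitor's rescaled error. The proof needs no tangent-space calculation, local asymptotic normality, convolution theorem or prior distribution. It covers unbounded metrics, arbitrarily slow nuisance estimation, and competitors that are biased or have non-Gaussian limits.

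## 1 Introduction

Reasoning benchmarks are small, so the accuracy measured on them is noisy. Dong et al. (2026) reduce the noise by asking the evaluated model to compare auxiliary solutions and using its judgments as control variates. Their Theorem 4.5 says that the resulting estimator is asymptotically normal and semiparametrically efficient.

The estimator is a sample mean with a centered correction, but its analysis draws on much heavier tools. The efficient influence function (EIF) is obtained by decomposing the tangent space and projecting onto each component. The passage from the EIF to a bound on all regular estimators is then left to general theory, namely the convolution theorem, which rests on local asymptotic normality. This raises a question: *Can the whole theorem, including the lower bound, be proved by computing a few means and variances?*

It can, because both the target and the model constraint are linear in the distribution. A suitable linear reweighting stays in the model, shifts the target by an exactly known amount, and has a likelihood ratio with an exactly known variance.

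This paper makes three contributions.

1. **A Two-Point Proof of Efficiency.** We obtain the sharp variance bound from one covariance inequality between the true law and a linear tilt of it. We never determine the tangent space or expand a log-likelihood.
2. **A Direct Proof of Normality.** We write the remainder in a form that is visibly centered. This removes the separate bias analysis and the intermediate integrated regression of the original proof.
3. **Regularity.** We also check that the one-step estimator belongs to the class in which it is optimal, a point the original paper leaves implicit. The proof of the two main claims does not use this check.

### 1.1 Related Work

**Evaluation with Auxiliary Signals.** The model, estimator, influence function, main theorem and variance-reduction corollary are all due to Dong et al. (2026). We know of no other written proof of their theorem. Centering a fitted function with draws from a known conditional law also appears in Zhang and Janson (2020). Conditioning on the training folds and applying Chebyshev's inequality is the standard cross-fitting argument (Chernozhukov et al., 2018; Kennedy, 2022). Our normality proof is a compressed form of it, so our main simplification is in the efficiency half.

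**Elementary Efficiency Bounds.** The usual route to efficiency is the convolution theorem (van der Vaart, 1998, Chapter 25). The closest elementary alternative is that of Gill and Levit (1995), who bound the limiting variance of regular estimators through the van Trees inequality. Gassiat and Stoltz (2024) and Takatsu and Kuchibhotla (2024) develop that approach for minimax bounds. It requires a smooth prior on a continuum of alternatives, and the inequality itself is proved by integration by parts. We use one alternative at a time and need neither device.

**Two-Point Inequalities and Linear Tilts.** Our covariance inequality is that of Hammersley (1950) and Chapman and Robbins (1951). Asymptotic Cramér–Rao bounds in a similar spirit appear in Pfanzagl (2001), and we claim no priority for passing such an inequality to the limit. Linear tilts are standard submodels (Kennedy, 2022, Section 3.1), and Hansen (2022) uses truncated ones to bound the variance of unbiased estimators. Our contribution is to combine these ideas into a short and complete proof of the present theorem.

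## 2 Problem Set-up

One observation is $O=(X,Y,G,Z)$, consisting of a prompt, the model's response, the ground truth and an auxiliary signal. For a metric $\phi$, write $A=\phi(Y,G)$. The target is
$$
\theta=\theta(P)=\mathbb E_P[A].
$$
The model $\mathcal M$ contains all laws of $O$ under which $Z$ given $X$ has a fixed, known law $p(\cdot\mid X)$. Expectations and $L_2$ norms $\|\cdot\|$ refer to the true $P\in\mathcal M$ unless marked otherwise. Define
$$
\tau(X,Z)=\mathbb E[A\mid X,Z],\qquad m(X)=\mathbb E[A\mid X],
$$
$$
\psi=A-\tau+m-\theta,\qquad \sigma_{\rm eff}^2=\operatorname{Var}(\psi)=\mathbb E[\psi^2].
$$

We observe i.i.d. copies $O_i=(X_i,Y_i,G_i,Z_{i1})$, $i=1,\dots,N$. For each $i$ we also generate $M$ fresh independent draws $Z_{i2},\dots,Z_{i,M+1}$ from $p(\cdot\mid X_i)$. An estimator may use all these variables and independent randomization.

**Definition 2.1 (Regular Estimator).** A *submodel* is a path $\{P_t:|t|<\varepsilon\}\subset\mathcal M$ with $P_0=P$ and $\sup_t\mathbb E_{P_t}[A^2]<\infty$ that is differentiable in quadratic mean. That is, its densities with respect to some measure $\mu$ satisfy
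$$
(\sqrt{p_t}-\sqrt p)/t\to\tfrac12\dot\ell\sqrt p\quad\text{in }L_2(\mu)
$$
as $t\to0$, for a score $\dot\ell\in L_2(P)$. An estimator $T_N$ is *regular with limit law $L$* if, for every submodel and every $h\in\mathbb R$,
$$
\sqrt N\big(T_N-\theta(P_{h/\sqrt N})\big)\xrightarrow{d}L
\quad\text{when the }O_i\text{ are drawn from }P_{h/\sqrt N}.
$$
Its *asymptotic variance* is $\operatorname{Var}(L)$, taken to be $\infty$ if $L$ has no finite second moment.

**Remark 2.2.** The moment restriction on paths is the usual one for a mean, and it is automatic for bounded metrics. Our lower bound does not depend on this convention, since it uses regularity only along the bounded linear tilts of Section 3.1.

## 3 Method

### 3.1 Linear Tilts

To perturb $P$ inside $\mathcal M$, we apply the formula defining $\psi$ to a bounded version of $A$. For $c>0$, let $A_c$ be $A$ clipped to $[-c,c]$, and put
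$$
s_c=A_c-\mathbb E[A_c\mid X,Z]+\mathbb E[A_c\mid X]-\mathbb E[A_c].
$$
For a bounded metric such as accuracy, $s_c=\psi$ once $c$ is large.

**Proposition 3.1 (Tilts Preserving the Known Conditional Law).** *Suppose $\mathbb E[A^2]<\infty$. Then $s_c\to\psi$ in $L_2$ as $c\to\infty$. For each $c$, the laws $dP_t=(1+ts_c)\,dP$, $|t|<1/(4c)$, form a submodel, and*
$$
\theta(P_t)=\theta+t\,\mathbb E[\psi s_c]. \tag{3.1}
$$

### 3.2 One-Step Estimator

Split the indices, independently of the data, into a fixed number $K$ of folds $I_1,\dots,I_K$. Let $\hat\tau^{(-k)}$ be an estimate of $\tau$ fitted on the instances outside $I_k$. Algorithm 1 of Dong et al. (2026) returns
$$
\hat\theta=\frac1N\sum_{k=1}^K\sum_{i\in I_k}\Big\{A_i-\hat\tau^{(-k)}(X_i,Z_{i1})+\frac1M\sum_{j=2}^{M+1}\hat\tau^{(-k)}(X_i,Z_{ij})\Big\}. \tag{3.2}
$$

## 4 Theoretical Analysis

We state the main theorem first and then its consequence for the sample mean. All proofs are in Appendix A.

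### 4.1 Asymptotic Normality and Efficiency

**Assumption 4.1 (Moment Condition).** $\mathbb E[A^2]<\infty$.

**Assumption 4.2 (Consistency).** $\|\hat\tau^{(-k)}-\tau\|=o_p(1)$ for each $k$, where the norm integrates over $(X,Z)$ with the fitted function held fixed.

**Assumption 4.3 (Monte Carlo Approximation).** $M=M_N\to\infty$.

**Remark 4.4.** These are the three assumptions of Dong et al. (2026). No rates or higher moments are required, and $\sigma_{\rm eff}^2$ may be zero.

**Theorem 4.5 (Dong et al., 2026).** *Under Assumptions 4.1–4.3,*
$$
\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma_{\rm eff}^2),
$$
*and every regular estimator of $\theta$ has asymptotic variance at least $\sigma_{\rm eff}^2$.*

**Remark 4.6.** A competitor need not be unbiased, asymptotically linear or asymptotically normal, and it need not have finite-sample moments. It may also use any number of Monte Carlo draws.

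The bound is attained within the class to which it applies.

**Proposition 4.7 (Regularity).** *Under Assumptions 4.1–4.3, $\hat\theta$ is regular.*

### 4.2 Variance Reduction

The sample mean of the $A_i$ has asymptotic variance $\sigma_{\rm naive}^2=\operatorname{Var}(A)$.

**Corollary 4.8 (Strict Efficiency Gain; Dong et al., 2026).** *Under Assumption 4.1, $\sigma_{\rm naive}^2-\sigma_{\rm eff}^2=\|\tau-m\|^2$. The gain is therefore strict exactly when $P(\tau\ne m)>0$.*

## 5 Conclusion

Both halves of the theorem come from the known law of $Z$ given $X$. Sampling from this law centers the remainder, which gives normality. Tilting $P$ while preserving this law produces nearby distributions with a different target value, which gives the lower bound. In each case the main calculation is a single second moment.

## References

Chapman, D. G. and Robbins, H. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.

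Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68, 2018.

Dong, Z., Zhang, Z., Zhou, Y., Jin, C., Wu, R., and Zhang, L. Evaluating LLMs when they do not know the answer: Statistical evaluation of mathematical reasoning via comparative signals. arXiv:2602.03061, 2026.

Gassiat, E. and Stoltz, G. The van Trees inequality in the spirit of Hájek and Le Cam. *Statistical Science*, 39:644–653, 2024.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Hammersley, J. M. On estimating restricted parameters. *Journal of the Royal Statistical Society, Series B*, 12:192–240, 1950.

Hansen, B. E. A modern Gauss–Markov theorem. *Econometrica*, 90:1283–1294, 2022.

Ibragimov, I. A. and Has'minskii, R. Z. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

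Kennedy, E. H. Semiparametric doubly robust targeted double machine learning: A review. arXiv:2203.06469, 2022.

Pfanzagl, J. A nonparametric asymptotic version of the Cramér–Rao bound. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series 36, 2001.

Takatsu, K. and Kuchibhotla, A. K. Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437, 2024.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Zhang, L. and Janson, L. Floodgate: Inference for model-free variable importance. arXiv:2007.01283, 2020.

## Appendix A: Omitted Proofs

Sections A.1 and A.2 contain the entire proof of Theorem 4.5.

### A.1 Proof of Proposition 3.1

*Proof.* Since $A_c\to A$ in $L_2$ and conditional expectation is a contraction, $s_c\to\psi$ in $L_2$.

Write $s=s_c$. We have $|s|\le4c$ and $\mathbb E[s]=0$, so $P_t$ is a probability law with $\mathbb E_{P_t}[A^2]\le2\mathbb E[A^2]$. The path has score $s$, because $\sqrt{1+ts}=1+ts/2+O(t^2)$ uniformly. Next,
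$$
\mathbb E[s\mid X,Z]=\mathbb E[A_c\mid X]-\mathbb E[A_c]
$$
depends only on $X$. The tilt therefore reweights the law of $(X,Z)$ by a function of $X$ alone, so $P_t\in\mathcal M$. The same identity and $\mathbb E[\tau-m\mid X]=0$ give
$$
\mathbb E[s(\tau-m)]=0. \tag{A.1}
$$
As $A=\theta+\psi+(\tau-m)$, it follows that $\theta(P_t)=\theta+t\,\mathbb E[As]=\theta+t\,\mathbb E[\psi s]$. $\square$

### A.2 Proof of Theorem 4.5

**Proof sketch.** The error $\hat\theta-\theta$ is the sample mean of $\psi$ plus centered terms of vanishing variance. For the lower bound, regularity forces a competitor to shift when $P$ is tilted. Cauchy–Schwarz shows that it can shift that far only if its variance is large enough.

*Proof.* **Step 1: Normality.** Fix a fold $k$ and let $\Delta=\hat\tau^{(-k)}-\tau$. For $i\in I_k$, the summand in (3.2) equals $\theta+\psi(O_i)+D_i$, where
$$
D_i=\frac1M\sum_{j=2}^{M+1}\big\{\Delta(X_i,Z_{ij})-\Delta(X_i,Z_{i1})\big\}
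+\frac1M\sum_{j=2}^{M+1}\big\{\tau(X_i,Z_{ij})-m(X_i)\big\}.
$$
Condition on the partition and on everything used to fit $\hat\tau^{(-k)}$. Then $\Delta$ is fixed and the $D_i$, $i\in I_k$, are i.i.d.

Every pair $(X_i,Z_{ij})$ has the law of $(X,Z)$. So when $\|\Delta\|<\infty$, the first average has mean zero and $L_2$ norm at most $2\|\Delta\|$. Given $X_i$, the terms of the second average are independent and centered, so it has mean zero and norm $\|\tau-m\|/\sqrt M$. Thus $D_i$ is centered, with norm at most
$$
\delta=2\|\Delta\|+\|\tau-m\|/\sqrt M=o_p(1).
$$
Apply Chebyshev's inequality conditionally and take expectations. For every $\eta>0$,
$$
\Pr\Big(\Big|\frac1{\sqrt N}\sum_{i\in I_k}D_i\Big|>\eta\Big)\le\mathbb E\big[\min(1,\delta^2/\eta^2)\big]\to0.
$$
Summing over the $K$ folds gives
$$
\sqrt N(\hat\theta-\theta)=\frac1{\sqrt N}\sum_{i=1}^N\psi(O_i)+o_p(1), \tag{A.2}
$$
and the central limit theorem proves the first claim.

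**Step 2: Comparing Two Distributions.** Let $T_N$ be regular with limit law $L$, and let $S\sim L$. We may assume $\operatorname{Var}(S)<\infty$. Fix $c,h>0$ and put
$$
S_N=\sqrt N(T_N-\theta),\qquad b=\mathbb E[\psi s_c],\qquad v=\mathbb E[s_c^2].
$$
By regularity and (3.1), $S_N$ converges in law to $S$ under $P$, and to $S+hb$ under the tilt $P_{h/\sqrt N}$.

Given the $O_i$, the Monte Carlo draws and any randomization have the same law in both cases. The likelihood ratio of the entire data set is therefore
$$
\Lambda=\prod_{i=1}^N\Big(1+\frac{h\,s_c(O_i)}{\sqrt N}\Big),
\qquad \mathbb E[\Lambda]=1,\qquad
\mathbb E[\Lambda^2]=\Big(1+\frac{h^2v}N\Big)^N\le e^{h^2v}. \tag{A.3}
$$
For bounded continuous $f$, the tilt changes the mean of $f(S_N)$ by exactly $\operatorname{Cov}(\Lambda,f(S_N))$. Applying Cauchy–Schwarz and letting $N\to\infty$ gives
$$
\big(\mathbb E[f(S+hb)-f(S)]\big)^2\le(e^{h^2v}-1)\operatorname{Var}(f(S)). \tag{A.4}
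$$

**Step 3: The Variance Bound.** Take $f(x)=\sin(hx)/h$. This function is 1-Lipschitz, so
$$
\operatorname{Var}(f(S))\le\mathbb E\big[(f(S)-f(\mathbb ES))^2\big]\le\operatorname{Var}(S).
$$
Dividing (A.4) by $h^2$ now yields
$$
b^2\Big(\mathbb E\int_0^1\cos(hS+uh^2b)\,du\Big)^2\le\frac{e^{h^2v}-1}{h^2}\operatorname{Var}(S).
$$
Let $h\to0$. By bounded convergence, $b^2\le v\operatorname{Var}(S)$. Finally let $c\to\infty$. Both $b$ and $v$ tend to $\sigma_{\rm eff}^2$, so $\sigma_{\rm eff}^4\le\sigma_{\rm eff}^2\operatorname{Var}(S)$. Hence $\operatorname{Var}(S)\ge\sigma_{\rm eff}^2$, the case $\sigma_{\rm eff}^2=0$ being trivial. $\square$

### A.3 Proof of Proposition 4.7

**Proof sketch.** Along any submodel, the target and the estimator drift by the same amount. The ingredients are classical: a differentiation lemma (Ibragimov and Has'minskii, 1981, Chapter I, Lemma 7.2) and a case of Le Cam's third lemma. We prove the forms we need.

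*Proof.* Fix a submodel $\{P_t\}$ with score $\dot\ell$, and fix $h\in\mathbb R$.

**Step 1: Drift of the Target.** Let $r_t=(\sqrt{p_t}-\sqrt p)/t$ and $r=\dot\ell\sqrt p/2$, so that $r_t\to r$ in $L_2(\mu)$. If $\sup_t\mathbb E_{P_t}[f^2]\le C^2$, then as $t\to0$,
$$
\frac{\mathbb E_{P_t}[f]-\mathbb E[f]}t=\int f(\sqrt{p_t}+\sqrt p)\,r_t\,d\mu
=\mathbb E[f\dot\ell]+\int f(\sqrt{p_t}-\sqrt p)\,r\,d\mu+o(1).
$$
For any $B>0$, the last integral is at most
$$
B\,\|\sqrt{p_t}-\sqrt p\|_\mu\|r\|_\mu+2C\,\|r\mathbf 1\{|f|>B\}\|_\mu
$$
in absolute value. Letting $t\to0$ and then $B\to\infty$ shows that $\mathbb E_{P_t}[f]$ has derivative $\mathbb E[f\dot\ell]$ at zero.

Taking $f=1$ gives $\mathbb E[\dot\ell]=0$. For bounded $w$, the function $f=w(X,Z)-\int w(X,z)\,p(dz\mid X)$ has mean zero throughout $\mathcal M$, so $\mathbb E[f\dot\ell]=0$. Letting $w\to\tau$ in $L_2$ gives $\mathbb E[(\tau-m)\dot\ell]=0$. Taking $f=A$, we conclude that
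$$
\sqrt N\big(\theta(P_{h/\sqrt N})-\theta\big)\to h\,\mathbb E[A\dot\ell]=h\,\mathbb E[\psi\dot\ell]. \tag{A.5}
$$

**Step 2: Drift of the Estimator.** First draw the $O_i$ from $dQ_N=(1+hs/\sqrt N)\,dP$, where $s$ is any bounded centered function. As in (A.3), the likelihood ratio has bounded second moment. By Cauchy–Schwarz, the remainder in (A.2) still tends to zero in probability. For each real $\xi$,
$$
\mathbb E\Big[\Big(1+\frac{hs}{\sqrt N}\Big)e^{\mathrm i\xi\psi/\sqrt N}\Big]
=1+\frac{\mathrm i\xi h\,\mathbb E[\psi s]-\xi^2\sigma_{\rm eff}^2/2}{N}+o(1/N).
$$
Taking $N$th powers shows that $\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(h\mathbb E[\psi s],\sigma_{\rm eff}^2)$ under $Q_N$.

The Hellinger distance $H(P,Q)=\|\sqrt p-\sqrt q\|_\mu$ bounds total variation, and $H^2$ is subadditive over products. Adding the Monte Carlo draws and randomization through a common kernel cannot increase total variation. The laws of the data under $P_{h/\sqrt N}$ and $Q_N$ thus differ in total variation by at most
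$$
\sqrt N\,H(P_{h/\sqrt N},Q_N)\to\tfrac12|h|\,\|\dot\ell-s\|.
$$
Bounded centered functions approximate $\dot\ell$ in $L_2$. Letting $s\to\dot\ell$ shows that $\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(h\mathbb E[\psi\dot\ell],\sigma_{\rm eff}^2)$ under $P_{h/\sqrt N}$. Subtracting (A.5) gives the limit $\mathcal N(0,\sigma_{\rm eff}^2)$ for every submodel and every $h$. $\square$

### A.4 Proof of Corollary 4.8

*Proof.* Letting $c\to\infty$ in (A.1) gives $\mathbb E[\psi(\tau-m)]=0$. Now square $A-\theta=\psi+(\tau-m)$ and take expectations. $\square$
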